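# Learning all pattern languages using long random substitutions and membership queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A pattern is a word made of constants and variables. Its language consists of the strings that arise when the variables are replaced by nonempty constant strings. We show that, over any fixed alphabet with at least two letters, every pattern is exactly identifiable with high probability in polynomial time from random positive examples and O(n² log n) membership queries, where n is a given bound on its length. Neither the number of variables nor the number of their occurrences is restricted.

Our assumption concerns the examples. Each variable is replaced by a uniformly random string of length at least C log m, where C is a constant and m is a given bound on the length of the examples. The lengths may follow any unknown distribution that gives all variables the same mean.

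Over three or more letters, such examples and membership queries also identify every erasing pattern language. Finally, we show that the queries cannot be dropped, even for binary patterns without repeated variables.

## 1 Introduction

Pattern languages were introduced by Angluin [1]. The whole class can be learned in polynomial time from a strong teacher, one who answers superset queries [2] or supplies well-chosen shortest examples [6]. Membership and equivalence queries do not suffice [2], and under a complexity assumption the class is not learnable in the distribution-free PAC model [16].

Marron and Ko [9] and Marron [8] combined membership queries with initial positive examples. Marron's analysis indicates that most examples are good for patterns with a given number of variables. Matsumoto and Shinohara [10] bounded instead the number k of occurrences of each variable. They shrink a positive example w to a shortest one and then locate the variables, using |w|^{k+1} + |π|^k queries for a target π. For k = 1, a linear number of queries is now known to suffice [11].

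The results for random examples have similar restrictions. Kearns and Pitt [5] learn patterns with a fixed number of variables under product distributions. Case et al. [4] treat a subclass of the regular patterns. Rossmanith and Zeugmann [15] treat all patterns, under distributions that produce shortest examples, with bounds exponential in the number of variables.

We ask whether typical examples and membership queries allow polynomial-time learning with *no restriction on the pattern*. We prove that they do, if the substituted strings are uniformly random, have at least logarithmic length, and have equal expected lengths (Theorem 1). To our knowledge, this is the first such result for the whole class with lengths that vary from example to example. The learner outputs the target itself. It never has to solve the membership problem, which is NP-complete [1].

The main obstacle is that a long random example contains short strings of every kind. A short constant part of the target is therefore invisible in it. If the learner deletes that part, the oracle may still answer "yes", because the pattern now matches in another way. After such a deletion, the repetitions seen in the example no longer tell the learner which positions must be changed together. We therefore construct a shortest example from scratch, in three phases.

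In Section 3, two examples reveal the arrangement of the variables, except within groups of variables that always occur together.

In Section 4, statistics of polynomially many examples count the constant parts hidden in each group, without finding their order.

In Section 5, membership queries find the order. Since the counts are known, a query can contain exactly as many copies of each long constant part as the target needs. Every match must then use these copies as intended, which removes the obstacle above. The same method learns all erasing pattern languages over three or more letters (Theorem 2). That class is not identifiable in the limit from positive data over three or four letters [14]; its query learning was studied in [12].

Section 6 shows that polynomially many examples alone do not suffice (Theorem 3). This is an analogue of the recent superpolynomial lower bound for trace reconstruction from deletions [13], a problem for which a quasipolynomial upper bound is known [3]. We use neither result.

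Two devices come from [10]: a repeated filler that contains every constant part that may be needed, and the detection of variables by changing letters of a shortest example. Averaging local statistics over unaligned strings is standard in trace reconstruction.

## 2 Preliminaries

Fix an alphabet Σ with q ≥ 2 letters. We write w[i] for the i-th letter of w and w[i : j] for w[i]⋯w[j]. Logarithms have base 2, and constants may depend on q.

A *pattern* π is a nonempty string of letters and variables. A *substitution* θ replaces each variable by a string over Σ. The *language* L(π) is the set of all θ(π) in which no variable is replaced by the empty string. If the empty string is allowed, we obtain the *erasing language* L_E(π). A pattern is *regular* if no variable occurs twice.

We write the target as

π = c₀ y₁ c₁ ⋯ y_V c_V,

where y₁, …, y_V are the occurrences of variables. The strings c_i ∈ Σ* are the *components* of π. The learner is given integers m ≥ n ≥ max(|π|, 2) and a number 0 < δ < 1.

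**Definition 1.** An *(ℓ, m)-source* for π produces independent examples θ(π) as follows.

1. The lengths |θ(x)| are drawn from a fixed joint distribution, under which always |θ(x)| ≥ ℓ for all x and |θ(π)| ≤ m.
2. The letters of all the strings θ(x) are drawn independently and uniformly from Σ. We call them the *random letters*.

The source is *balanced* if all variables have the same expected length.

For instance, independent and identically distributed lengths give a balanced source. The learner sees only θ(π) and does not know the distribution of the lengths.

For variables x and y, write x → y if there is c ∈ Σ* such that every occurrence of x is immediately followed by cy, and every occurrence of y is immediately preceded by xc. A variable has at most one successor and at most one predecessor. There is no cycle, since x → y puts the last occurrence of y after that of x. Thus the variables are partitioned into maximal paths, which we call *chains*.

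A chain X, together with the components between its variables, forms a regular pattern ρ_X that begins and ends with a variable. We obtain a factorization

π = d₀ ρ_{X₁} d₁ ⋯ ρ_{X_s} d_s,  d_i ∈ Σ*.

The sequence X₁, …, X_s, up to renaming, is the *skeleton* of π. The d_i are the *outer components*. Given one string w_X for each chain X, put

⟨w_X⟩ = d₀ w_{X₁} d₁ ⋯ w_{X_s} d_s.

Different chains share no variable, so

L(π) = { ⟨w_X⟩ : w_X ∈ L(ρ_X) for every X },  (1)

and likewise for L_E.

**Example 1.** Let π = x₁0x₂ y x₃ y x₄ over {0,1}. Then x₁, x₂ form a chain, and every other variable is a chain by itself. In a long random example, replace the image of x₁0x₂ by 111. With high probability the result is still positive, because the constant 0 and the two occurrences of y can be matched to single random letters further to the right.

## 3 Finding the skeleton from two positive examples

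Let H = ⌈c log m⌉, where the constant c ≥ 2 will be fixed in Section 4. In Sections 3–5, the examples come from a (7H, m)-source.

Let w and w′ be independent examples. The *window* at p is the interval of H positions of w starting at p. It is *interior* if it lies within the image of one occurrence of a variable. Its *copies* are then the corresponding windows in all occurrences of that variable.

We call the pair (w, w′), with its underlying substitutions, *good* if the content of every interior window occurs in w only at its copies and does not occur in w′.

**Lemma 1.** The pair fails to be good with probability at most 2m²2^{−H/2}.

*Proof.* Fix the lengths. An interior window reads H distinct random letters r₁, …, r_H. It agrees with a given window of w′ with probability q^{−H}.

A window of w that is not a copy reads, at each offset i, either a constant or a random letter other than r_i. Fix all random letters except r₁, …, r_H. Agreement of the two windows then imposes, for each i, an equation r_i = a with a ∈ Σ or an equation r_i = r_j with j ≠ i. In the graph formed by the equations of the second kind, every isolated vertex has a prescribed value. Hence there are at most q^{H/2} solutions, and the probability of agreement is at most q^{−H/2}. A union bound completes the proof. ∎

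The procedure Parse in Fig. 1 groups windows by the places at which they recur.

```
Procedure Parse(w, w′)
 1. Call p active if the content of the window at p does not occur in w′.
    Let Δ(p) = { p′ − p : the windows at p and p′ have equal content }.
 2. Find the maximal intervals of active positions on which Δ is constant.
    Keep those with at least 2H positions, and call them runs.
 3. Link consecutive runs R, R′ if they have the same Δ and the factor
    w[max R : min R′ + H − 1] recurs in w at every displacement in Δ.
 4. For the i-th maximal sequence of linked runs, output
    a_i = its first position and b_i = its last position + H − 1.
```
*Figure 1: Procedure Parse*

Let [σ_i, τ_i] be the interval of w occupied by the image of ρ_{X_i}. The *rim* of θ(x) consists of its first H and last H letters.

**Lemma 2.** For a good pair, the following hold.

(a) Parse outputs s intervals, with σ_i − 2H < a_i ≤ σ_i and τ_i ≤ b_i < τ_i + 2H.

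(b) X_i = X_j if and only if |a_i + D − a_j| < 2H for some D ∈ Δ(a_i + 3H).

(c) Among good pairs, the output depends only on w′, the lengths |θ(x)| and the rims.

*Proof.* Let Δ_i be the set of displacements from the occurrence y_i to all occurrences of the same variable. The interior windows of y_i are active and have Δ = Δ_i. There are more than 6H of them, so they lie in one run.

A window inside a component is not active. Hence at most 2H − 2 active positions lie between the interior windows of y_i and those of y_{i+1}. The same bound holds before y₁ and after y_V. Every run therefore contains an interior window, and the runs partition y₁, …, y_V into intervals.

Consider the condition

(∗) Δ_i = Δ_{i+1}, and the factor θ(y_i c_i y_{i+1}) recurs at every displacement in Δ_i.

Clearly y_i → y_{i+1} implies (∗). Conversely, assume (∗). At each displacement in Δ_i there are true occurrences of both variables, with the string c_i between them. No variable lies between them, since its interior windows would be factors of c_i and would occur in w′. These displacements account for all occurrences of both variables. Thus y_i → y_{i+1}.

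If y_i and y_{i+1} belong to the same run, then every window of their factor has the same Δ, and (∗) holds. If they belong to consecutive runs, the test in step 3 is equivalent to (∗), because the remaining parts of the factor are covered by windows of the two runs. So the maximal linked sequences correspond to the factors ρ_{X_i}. The bound 2H − 2 now gives (a).

The window at a_i + 3H is interior to the first variable of X_i. Hence Δ(a_i + 3H) = {σ_k − σ_i : X_k = X_i}. Distinct σ_k differ by at least 7H, so (b) follows from (a).

For (c), the activity and the set Δ of an interior window depend only on the lengths. Any other window reads only constants and rim letters. By goodness, its content recurs only at non-interior windows. Thus the stated data determine the runs. The links are then determined by π. ∎

If π has no variable, Parse finds no run and the learner outputs w. From now on we assume V ≥ 1.

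## 4 Counting the components using random examples

**Definition 2.** Fix a letter e, the *filler*. The *core* of a component not in e* is obtained by removing its leading and trailing letters e. Components in e* have no core.

We want the multiset of cores in each ρ_X. Expected letter frequencies are not enough. For example, over {0,1} the two components 0 and 1 contribute the same expected letter counts as two random letters. We use the fact that constants do not fluctuate.

Put α_i = a_i + 3H and β_i = b_i − 3H, with β₀ = 1 and α_{s+1} = |w|. A *segment* is one of the intervals [α_i, β_i] or [β_i, α_{i+1}]. For a good pair,

σ_i + H < α_i ≤ σ_i + 3H  and  τ_i − 3H ≤ β_i < τ_i − H  (1 ≤ i ≤ s).  (2)

Thus [α_i, β_i] contains exactly the constants of ρ_{X_i}, and [β_i, α_{i+1}] contains exactly those of d_i.

Fix the index of a segment I and a nonempty string u whose first and last letters differ from e. Let N₀(u) be the number of occurrences of u inside the components of this segment. Let N₁(u) be the sum of the expected starting positions of these occurrences in w.

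We write [·] for an indicator. Put ψ(a) = [a = e] − 1/q. For an interval W of length |u|, let ∂W be the set of its end positions, and put r = |∂W| ∈ {1, 2}. If W reads the string v, put

φ(W) = ∏_{j ∈ {1,|u|}} ( [v[j] = u[j]] − [v[j] = e] ) · ∏_{1<j<|u|} [v[j] = u[j]].

Both ψ and the end factors of φ have mean zero on a random letter.

We work with power series in z modulo z³. For k ∈ {0,1}, the learner computes from a pair (w, w′) the statistics

G = ∏_{p ∈ I} (1 + zψ(w[p])),

F = Σ_{W ⊆ I} (min W)^k φ(W) ∏_{p ∈ I∖∂W} (1 + zψ(w[p])).

If Parse does not define the segment as an interval of w, take I = ∅. The coefficients of z^j always satisfy

|G_j| ≤ m^j,  |F_j| ≤ m^{j+2}.  (3)

Let Ḡ be the product of 1 + zψ(a) over all constant positions of the segment, where a is the letter there. Let

F̄ = Ḡ · Σ_W E[(min W)^k] φ(W) / ∏_{p ∈ ∂W} (1 + zψ(w[p])),

where W ranges over the intervals of length |u| inside the components of the segment. These two series are not random, and they also satisfy (3).

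**Lemma 3.** Each coefficient of E[G] − Ḡ and of E[F] − F̄ has absolute value at most 5m⁶2^{−H/2}.

*Proof.* By Lemma 2(c), we may redefine I on the pairs that are not good so that (2) always holds and I is a function of w′, the lengths and the rims. By Lemma 1 and (3), this changes each expectation by at most 4m⁶2^{−H/2}.

Fix the lengths. Let I⁻ and I⁺ be the smallest and the largest interval allowed for I by (2). No random letter appears twice in I⁺. For [α_i, β_i], this holds because ρ_{X_i} is regular. For [β_i, α_{i+1}], it holds because the first and the last 3H + 1 letters of a variable's image are disjoint. Moreover, every position of I⁺∖I⁻ holds a random letter outside the rims.

The coefficient F_j is the sum of the terms

[W ∪ J ⊆ I] · (min W)^k φ(W) ∏_{p ∈ J} ψ(w[p]),

over intervals W ⊆ I⁺ and j-element sets J ⊆ I⁺∖∂W. At each position of ∂W ∪ (J∖W), the term has a single letter factor, which has mean zero on a random letter.

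Suppose W ∪ J ⊄ I⁻. Then its smallest or its largest position lies in I⁺∖I⁻. This position belongs to ∂W ∪ (J∖W), and its letter is independent of I and of the other letters of I⁺. The term has mean zero.

Suppose W ∪ J ⊆ I⁻, so that the indicator is 1. There are three cases.

- If an end of W holds a random letter, the mean is zero.
- If the ends of W lie in different components, then W contains the whole image of a variable. The term is nonzero with probability at most q^{−7H}. All such terms together contribute at most m⁴q^{−7H}.
- If W lies in one component, the mean is zero unless all positions of J hold constants.

The terms surviving in the last case, averaged over the lengths, sum to F̄_j. This proves the bound for F. The argument for G is the same with W omitted. ∎

We now extract N_k(u) from F̄ and Ḡ. The factor 1 + zψ(a) equals P = 1 + z(1 − 1/q) for a = e, and Q = 1 − z/q otherwise. Let A_t be the sum of E[(min W)^k] φ(W) over those W in the definition of F̄ that have exactly t ends equal to e. Then A₀ = N_k(u), and

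(PQ)^r F̄ / Ḡ = Σ_{t=0}^{r} A_t P^{r−t} Q^t  (mod z³).

The right side has degree at most 2, so this congruence determines it as a polynomial. At z = q we have P = q and Q = 0. Therefore

N_k(u) = q^{−r} · ( (PQ)^r F̄ / Ḡ mod z³ )|_{z=q}.  (4)

Let κ_X and g_X be the numbers of constants and of variables in ρ_X, and let κ be the number of constants in π.

**Lemma 4.** From O(m¹⁶ log(m/δ)) examples, one can compute the following in polynomial time, with probability at least 1 − δ:

(a) the skeleton and the outer components;

(b) for each chain X, the number κ_X and, for every filler, the multiset of cores of ρ_X;

(c) if the source is balanced, numbers ξ_X with |Vξ_X − g_X| < 1/2.

*Proof.* Since 1/Ḡ = 1 − Ḡ₁z + (Ḡ₁² − Ḡ₂)z², the right side of (4) is a linear combination, with bounded coefficients, of

F̄₀, F̄₁, F̄₂, F̄₀Ḡ₁, F̄₁Ḡ₁, F̄₀Ḡ₂, F̄₀Ḡ₁².

In the range (3), its partial derivatives are O(m³). So there is a constant ε > 0 such that errors of at most εm^{−4} in the coefficients cause an error of at most 1/(8m) in N_k(u). We take ε ≤ 1 and fix c so that 5m⁶2^{−H/2} ≤ εm^{−4}/2 for all m ≥ 2.

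Draw one example. Use its factors, together with all single letters, as the candidates for u. They include all cores. Then draw O(m¹⁶ log(m/δ)) pairs. By Lemmas 1 and 2, a majority vote gives the skeleton. By Lemma 3 and Hoeffding's inequality, all the polynomially many empirical means are within εm^{−4} of the coefficients of F̄ and Ḡ, for all segments, fillers and candidates. The total failure probability is at most δ/2. Rounding gives every N₀(u) exactly.

An occurrence of u in a component lies in the core of that component. Hence

N₀(u) = Σ_v (multiplicity of the core v) · (number of occurrences of u in v).

Solving these equations from the longest candidate downwards gives the multiset of cores. For each letter a, a filler other than a gives N₀(a), and the sum over a is the number of constants in the segment. This proves (b).

Next consider an outer component d. If it has no core, it equals e^{N₀(e)}. Otherwise d = e^i u e^j, where u and i + j are known. The integer

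N₁(e) − N₀(e)N₁(u)

is the sum of the offsets of the letters e of d from the start of its core. We know it up to an error of (n + 1)/(8m) < 1/2, and hence exactly. For fixed i + j, it strictly decreases with i. It therefore determines d. This proves (a), and it also gives κ.

For (c), let μ ≥ 7H be the common expected length. Let Λ be the empirical mean of |w| − κ. For X = X_i, let Λ_X be the empirical mean of b_i − a_i + 1 − 2H − κ_X, with value 0 if it is undefined. By Lemmas 1 and 2(a) and Hoeffding's inequality, with probability at least 1 − δ/2,

|Λ − Vμ| ≤ 1  and  |Λ_X − g_X μ| ≤ 2H + 1 for all X.

Put ξ_X = Λ_X/Λ. Since g_X ≤ V and H ≥ 2,

|Vξ_X − g_X| ≤ (2H + 2)/(7H − 1) < 1/2. ∎

## 5 Generating a shortest positive example using membership queries

In this section the data of Lemma 4 are assumed to be correct. Lemmas 5–7 hold for an oracle for either L(π) or L_E(π).

Fix a filler e and write

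ρ_X = B₀ v₁ B₁ ⋯ v_k B_k,  (5)

where (v₁, …, v_k) is the *core list* of X. Each B_j consists of variables and letters e, and contains at least one variable. For a list λ = (λ₁, …, λ_h) of cores, put

pad(λ) = eⁿ λ₁ eⁿ ⋯ λ_h eⁿ.

The empty list gives eⁿ.

**Lemma 5.** If the core list of every chain X is a subsequence of λ_X, then ⟨pad(λ_X)⟩ is positive.

*Proof.* Place each v_j on its entry of λ_X. The string left for B_j begins and ends with eⁿ, where these two occurrences may coincide. Write B_j = B′xB″ with x a variable. Then |B′| + |B″| < n. Substitute e for the variables of B′ and B″, and the nonempty remainder for x. Since ρ_X is regular, these choices are compatible. Now apply (1). ∎

Let u₁, …, u_t be the distinct cores of π, including those of the outer components, with |u₁| ≥ ⋯ ≥ |u_t|. We insert them into the core lists in this order.

In stage j, the cores equal to one of u₁, …, u_{j−1} are called *anchors*. Their order within each chain is already known. They divide the core list of the chain into *slots*, one more than there are anchors. The task of the stage is to find the number of cores u_j in each slot. We order all slots from left to right by their first occurrence in π.

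Let R be the list (u_{j+1}, …, u_t) repeated n times. Suppose that every slot S is assigned a number h_S. Form λ_X from the anchors of X by putting the list R(u_j R)^{h_S} in each slot S. Denote the string ⟨pad(λ_X)⟩ by Query(h). The procedure is shown in Fig. 2.

```
Procedure Arrange
 for j := 1 to t do
   h_S := n for every slot S;
   for each slot S, in order, do
     if S is the last slot of its chain X then
       h_S := (multiplicity of u_j in ρ_X) − (sum of h over the other slots of X)
     else
       h_S := the least value in {0,…,n} for which Query(h) is positive;
   insert h_S copies of u_j in each slot S;
```
*Figure 2: Procedure Arrange*

**Lemma 6.** Arrange finds all core lists with O(n² log n) membership queries of length polynomial in n.

*Proof.* We use induction on the stages and on the slots. The value for the last slot of a chain is correct if the earlier values are. So let S be a slot followed by an anchor of its chain, and let h* be its true number of cores u_j. We claim that Query(h) is positive if and only if h_S ≥ h*.

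If h_S ≥ h*, every slot is assigned at least its true number. Its true content is then a subsequence of the list put in its place, and Lemma 5 applies.

Conversely, suppose that a substitution, erasing or not, maps π to Query(h). Call the entries of the lists and the cores of the outer components the *clusters* of the query. All other letters of the query are e, and any two clusters are separated by eⁿ. A core has length at most n and neither begins nor ends with e. So every core of π is mapped into a single cluster.

For i < j, the query has exactly as many clusters u_i as π has cores u_i. We show by induction on i ≤ j that every core u_i is mapped onto a cluster u_i. By the induction hypothesis and the equality of the counts, the clusters u₁, …, u_{i−1} are completely occupied by other cores. Every remaining cluster has length at most |u_i|. If it contains u_i, it equals u_i, as required.

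Thus the anchors of π are mapped bijectively, and in order, onto the anchor clusters. Consider the anchor that follows the first occurrence of S. The cores u_j to its left are mapped injectively to the clusters u_j to the left of the corresponding anchor cluster. This part of π consists of outer components, anchors, occurrences of earlier slots, and one occurrence of S. The query has the true number of copies of u_j in all of these except possibly S. Hence h_S ≥ h*.

By the claim, binary search finds h*. There are at most n stages and at most n searches in each. ∎

Let γ_X be the string obtained from ρ_X by replacing every variable by e, if the oracle is for L(π), or by the empty string, if it is for L_E(π).

**Lemma 7.** Given the core lists and the lengths |γ_X|, O(n log n) queries determine every γ_X together with the positions of its cores.

*Proof.* By (5), γ_X = e^{h₀} v₁ e^{h₁} ⋯ v_k e^{h_k}. We determine the exponents of all chains in order of first occurrence. The last exponent of a chain follows from the others and |γ_X|.

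To find h_j with j < k, query the string ⟨w_X⟩ in which the earlier exponents have their true values, the present one is h, and the later ones are n. If h ≥ h_j, the answer is positive by (1), since every B_i contains a variable that absorbs the surplus.

Conversely, suppose the answer is positive. The query has exactly as many letters other than e as π has constants other than e. Any match therefore pairs them in order. The prefix of π before v_{j+1}, in the first occurrence of X, is thus mapped onto the corresponding prefix of the query. The least possible length of its image is the length that this prefix of the query has for h = h_j. So h ≥ h_j, and binary search applies. ∎

We can now prove the main result.

**Theorem 1.** For every alphabet with at least two letters, there are a constant C and an algorithm with the following property. Let π be any pattern, and let m ≥ n ≥ max(|π|, 2). Given n, m, δ, a balanced (C log m, m)-source for π and a membership oracle for L(π), the algorithm outputs π, up to renaming of variables, with probability at least 1 − δ. It uses O(m¹⁶ log(m/δ)) examples, O(n² log n) queries of length polynomial in n, and time polynomial in m and log(1/δ).

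*Proof.* Take C = 7(c + 1), so that C log m ≥ 7H. Apply Lemma 4 and then Arrange.

The number V is not yet known, so try V′ = 1, …, n in turn. Let g′_X be the integer nearest to V′ξ_X. Skip V′ unless all g′_X are positive and Σ_i g′_{X_i} = V′. Otherwise run the procedure of Lemma 7 with the lengths κ_X + g′_X, skipping V′ if a search fails or an exponent is negative. This produces a string of length κ + V′. Query it, and stop at the first positive answer.

For V′ < V the string is shorter than π, so it is negative. For V′ = V all lengths are correct, and the string is the positive example ⟨γ_X⟩. Hence the search ends with the true strings γ_X.

Finally, for each X and each position j of γ_X, change the letter γ_X[j] in all occurrences of X and query the result. If ρ_X[j] is a variable, the answer is positive by (1). If it is a constant, the answer is negative, because a string of length |π| can only be matched letter by letter. This determines every ρ_X, and hence π.

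The searches use O(n² log n) queries, and the last step uses at most n. If the data of Lemma 4 are wrong, the algorithm stops on exceeding the stated bounds. ∎

For example, for large n the lengths may be drawn independently from any unknown distribution on the integers between C′ log n and n^a. Here a > 0 is any constant and C′ depends on a.

**Theorem 2.** Let |Σ| ≥ 3. Given n, m, δ, a (C log m, m)-source for π and a membership oracle for L_E(π), one can find a pattern π′ with L_E(π′) = L_E(π), with the probability and the bounds of Theorem 1. The source need not be balanced.

*Proof.* Now γ_X is the concatenation of the components of ρ_X, and |γ_X| = κ_X is known. Apply Lemmas 6 and 7 with every filler.

For two adjacent letters of γ_X, choose a filler different from both. They belong to the same component if and only if they belong to the same core. We thus obtain the nonempty components f₁, …, f_k of ρ_X in order.

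Put ρ′_X = x₀f₁x₁⋯f_k x_k with new variables. Since ρ_X is regular and begins and ends with a variable, L_E(ρ′_X) = L_E(ρ_X). By (1), the pattern π′ = d₀ρ′_{X₁}d₁⋯ρ′_{X_s}d_s has the required language. ∎

## 6 Dropping the random examples or the queries

The random examples in Theorem 1 cannot be replaced by arbitrary ones. This follows from the standard adversary argument of [2].

**Remark 1.** For even n, consider the patterns in {0, x}ⁿ with n/2 occurrences of x. Their languages agree on 0*. A string containing a 1 belongs to at most n of them. Indeed, its length determines |θ(x)|, the first occurrence of θ(x) starts within the first n positions, and the factorization into 0 and θ(x) is unique. So examples from 0* leave exponentially many membership queries necessary.

The queries cannot be dropped either. Our construction nests the Thue–Morse identities for nilpotent semigroups, which go back to Mal'cev [7], at several scales.

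**Theorem 3.** Let Σ = {0,1}, and let the lengths be independent and uniform on {n, …, 2n − 1}. For every constant a and all large n, there are two regular patterns of length at most n with different languages whose example distributions have total variation distance at most n^{−a}. Consequently, no learner identifies all regular patterns with probability 2/3 from polynomially many such examples alone.

For large n, this source satisfies the assumptions of Theorem 1 with m = 2n².

*Proof.* Fix an integer r ≥ 1 and put D = r + r·4^{r+2}. Implicit constants depend only on r. For an integer λ, put L_k = λ^{4^k}. Each symbol ∗ below stands for a new variable.

Start with A₀ = 0 and B₀ = 1. For k = 1, …, r + 2, put

U = ∗^{L_k} A_{k−1} ∗^{L_k},  U′ = ∗^{L_k} B_{k−1} ∗^{L_k}.

Apply the map (U, U′) ↦ (UU′, U′U) D times, and call the result (A_k, B_k).

The patterns A = A_{r+2} and B = B_{r+2} have the same length O(L_{r+2}). Each has b = 2^{D(r+2)} constants, at the same positions. Their first constants differ, so their shortest strings differ. Choose λ maximal with |A| ≤ n. Then L_{r+2} = Θ(n).

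For T ⊆ {1, …, M}, define

Â(M,T) = E[ [|w| = M] ∏_{p∈T} (−1)^{w[p]} ],

where w is an example of A. Define B̂ in the same way. Since M ≤ 2n², the Cauchy–Schwarz inequality and Parseval's identity bound the squared distance by

2n² Σ_{M,T} (Â(M,T) − B̂(M,T))².

It suffices to show that the sum is O(n^{−r}), since r is arbitrary.

*Sets with |T| > r.* The value |Â(M,T)| is at most the probability that |w| = M and all positions of T hold constants. These probabilities sum to at most 2^b. Each is at most 2^b n^{−|T|}, because every constant is immediately preceded by its own variable, whose length takes any given value with probability at most 1/n. The same holds for B. So these sets contribute O(n^{−r}).

*Sets with |T| = j ≤ r.* Encode (M,T) by the lengths g₀, …, g_j of the gaps left by T. Put f(z) = (zⁿ + ⋯ + z^{2n−1})/n. Assign matrices with indices 0, …, j to the symbols by

∗ ↦ diag(f(z₀), …, f(z_j)),  v ↦ diag(z₀, …, z_j) + (−1)^v N for v ∈ {0,1},

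where N has ones just above the diagonal and zeros elsewhere. The matrix of a pattern is the product of the matrices of its symbols. The (0, j) entry of the matrix of A is Σ Â(M,T) z₀^{g₀}⋯z_j^{g_j}. By Parseval's identity, it suffices to show that the matrices of A and B differ by O(n^{−r}) whenever all |z_i| = 1. There, the matrix of every factor of A or B has norm at most 2^b.

Put ω_i = n|arg z_i|. The geometric sum gives

|z_i − 1| ≤ ω_i,  |f(z_i) − 1| ≤ 2ω_i,  |f(z_i)| ≤ exp(−c′ min(ω_i², 1)),

with an absolute constant c′ > 0. The r + 2 intervals (L_k^{−4/3}, L_k^{−1/3}) are disjoint, so one of them contains no ω_i. Fix that k, and put η = L_k^{−1/3} ≤ 1/λ.

Consider the matrices of U and U′ at the start of level k. If ω_i ≥ η, their i-th rows and columns are O(exp(−c′/η)), because of the factors ∗^{L_k}. We may discard these indices at an error smaller than every power of η.

The remaining indices have ω_i ≤ η⁴. On them, U and U′ are upper triangular with bounded entries, and their diagonal entries are 1 + O(L_k η⁴) = 1 + O(η). After conjugation by diag(η^i), both matrices are I + O(η). The identity

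UU′ − U′U = (U − U′)(U′ − I) − (U′ − I)(U − U′)

shows that each of the D steps multiplies their difference by O(η), while both remain I + O(η). Undoing the conjugation costs at most η^{−r}. Hence the matrices of A_k and B_k differ by O(λ^{r−D}) = O(n^{−r}).

Finally, B arises from A by exchanging a bounded number of factors A_k and B_k. So their matrices also differ by O(n^{−r}).

For the last assertion, note that t independent examples multiply the distance by at most t. ∎

## 7 Conclusion

We have shown that all pattern languages are exactly learnable in polynomial time from random examples and membership queries, when the substituted strings are uniformly random, at least logarithmically long, and of equal expected length. Table 1 compares the settings.

| Examples | Membership queries | Targets | Result |
|---|---|---|---|
| one arbitrary example w | yes | at most k occurrences of each variable | O(\|w\|^{k+2}) time [10] |
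| arbitrary | yes | all patterns | exponentially many queries (Remark 1) |
| balanced (C log m, m)-source | no | binary regular patterns | superpolynomially many examples (Theorem 3) |
| balanced (C log m, m)-source | yes | all patterns | polynomial time (Theorem 1) |
| (C log m, m)-source | yes | all erasing languages, at least 3 letters | polynomial time (Theorem 2) |

*Table 1: Summary of the results. Here m bounds the length of the examples.*

We have not tried to optimize the exponent 16. Three questions remain open. The first is whether a single random example suffices in Theorem 1; our use of many examples is confined to Lemma 4. The second is whether the theorem holds for substitutions of constant expected length. The third is whether Theorem 2 holds over two letters.

## References

[1] D. Angluin. Finding patterns common to a set of strings. *J. Comput. System Sci.* 21:46–62, 1980.

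[2] D. Angluin. Queries and concept learning. *Machine Learning* 2:319–342, 1988.

[3] A. Burudgunte, P. Valiant and H. Wang. Quasipolynomial trace reconstruction. arXiv:2607.04073, 2026.

[4] J. Case, S. Jain, R. Reischuk, F. Stephan and T. Zeugmann. Learning a subclass of regular patterns in polynomial time. *Theoret. Comput. Sci.* 364:115–131, 2006.

[5] M. Kearns and L. Pitt. A polynomial-time algorithm for learning k-variable pattern languages from examples. In *Proc. COLT*, 1989.

[6] S. Lange and R. Wiehagen. Polynomial-time inference of arbitrary pattern languages. *New Generation Computing* 8:361–370, 1991.

[7] A. I. Mal'cev. Nilpotent semigroups. *Uchen. Zap. Ivanov. Gos. Ped. Inst.* 4:107–111, 1953.

[8] A. Marron. Learning pattern languages from a single initial example and from queries. In *Proc. COLT*, 1988.

[9] A. Marron and K. Ko. Identification of pattern languages from examples and queries. *Inform. and Comput.* 74:91–112, 1987.

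[10] S. Matsumoto and A. Shinohara. Learning pattern languages using queries. *RIMS Kôkyûroku* 992:58–65, 1997. Also in *Proc. EuroCOLT*, LNAI 1208, 1997.

[11] S. Matsumoto, T. Uchida, T. Shoudai, Y. Suzuki and T. Miyahara. An efficient learning algorithm for regular pattern languages using one positive example and a linear number of membership queries. *IEICE Trans. Inf. Syst.* E103-D, 2020.

[12] J. Nessel and S. Lange. Learning erasing pattern languages with queries. *Theoret. Comput. Sci.* 348:41–57, 2005.

[13] OpenAI. Quantitative lower bounds for trace reconstruction. Preprint, github.com/openai/math, 2026.

[14] D. Reidenbach. Discontinuities in pattern inference. *Theoret. Comput. Sci.* 397:166–193, 2008.

[15] P. Rossmanith and T. Zeugmann. Stochastic finite learning of the pattern languages. *Machine Learning* 44:67–91, 2001.

[16] R. E. Schapire. Pattern languages are not learnable. In *Proc. COLT*, 1990.
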